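# Bivariate Threshold Copulas: all limits and their domains of attraction

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine all limits of the copula of a bivariate vector with continuous marginals, given that both components exceed thresholds rising along a continuous path. Neither smoothness nor regular variation is assumed. The limits are described by one probability measure on an interval, which is unique except for the Clayton copulas, and we characterize every domain of attraction. For thresholds with a common quantile level we prove a converse to the known limit theorems: if the tail dependence coefficient exists and is positive, and the limit is not invariant under truncation of a single variable, then the underlying copula lies in a maximum domain of attraction. For these thresholds we also give a rank estimator that is consistent whenever a limit exists. The list of limits extends to every dimension.

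**Keywords:** Extreme Value Theory, Pickands–Balkema–de Haan Theorem, Threshold copula, Clayton copula, Domain of attraction.

**2000 MSC:** 60G70, 62H05, 62G32.

## 1. Introduction

The POT (Peaks-Over-Threshold) method rests on the theorem of Balkema and de Haan (1974) and Pickands (1975), which answers three questions. It lists the continuous limit laws of normalized excesses, namely the generalized Pareto distributions. It identifies the distributions attracted to each of them. Finally, it shows that convergence of excesses forces convergence of maxima.

We study the same three questions for the dependence between joint exceedances. Let $(X_1,X_2)$ have continuous marginals, copula $C$ and survival copula $C^*$. Juri and Wüthrich (2002, 2004) proposed to describe its tail by the limit of its conditional copula, given that both components are large. Their general limit theorem assumes that

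$$\lim_{s\to0}\frac{C^*(sx,sy)}{C^*(s,s)}=G(x,y)>0,\qquad x,y>0,\tag{1}$$

and expresses the limit through $G$ and the inverses of its sections. Charpentier and Juri (2006) treated non-symmetric copulas and regularly varying threshold curves, and related the resulting limits to invariance under truncation. Di Bernardino, Maume-Deschamps and Prieur (2013) derived from (1) a two-dimensional Pickands–Balkema–de Haan Theorem and a tail estimator covering both asymptotic dependence and asymptotic independence.

In these works regular variation is a hypothesis. Indeed (1) contains the assumption of Ledford and Tawn (1996) that $q(s):=C^*(s,s)$ is regularly varying. They therefore leave open what follows from the existence of a limit copula alone.

To our knowledge, answers are available only in special situations. For Archimedean copulas, see Charpentier and Segers (2007), Larsson and Nešlehová (2011) and Hofert (2021). When only one variable is thresholded, the invariant copulas were classified by Durante and Jaworski (2012), and the limits were studied by Jaworski (2013) and Durante *et al.* (2025). Invariance under all truncations is known to characterize the Clayton family together with its comonotone limit (Oakes, 2005; Charpentier and Juri, 2006; Ahmadi Javid, 2009).

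Our approach is to raise the thresholds and to record, when an observation drops out, its ranks among those that remain. We call this pair the *exit rank*. One of its coordinates equals 1, so it is a one-dimensional quantity. Its law drives a differential equation from which the copula can be recovered. Describing a copula by a differential equation for a conditional marginal is an idea of Jaworski (2014), who used it for a single threshold.

The law of the exit rank answers the first two questions for every distribution with continuous marginals and every continuous threshold path. It produces limits that (1) does not, including the countermonotone copula for thresholds with a common quantile level. For such thresholds it also answers the third question, apart from an explicit class of exceptional limits.

The article is arranged in the following way. Section 2 gives the limits and their domains of attraction (Theorem 2.1). Section 3 treats thresholds with a common quantile level, identifying their limits (Theorem 3.1) and showing when (1) is necessary (Theorem 3.2). Section 4 concerns estimation, Section 5 higher dimensions, and Section 6 examples. All proofs are in the Appendix.

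**Remark 1** Inequalities between vectors are componentwise. Copulas converge uniformly and probability measures weakly. We write $\operatorname{dist}$ for the Wasserstein distance of order one and $f^{\leftarrow}$ for the left-continuous inverse of $f$. Limits are taken along a whole threshold path, not along a subsequence of thresholds.

## 2. On the limits of threshold copulas

Let $F_1,F_2$ be the marginals and put $U_i=1-F_i(X_i)$. Then $U=(U_1,U_2)$ has distribution function $C^*$, and large values of $X_i$ correspond to small values of $U_i$.

A *threshold path* is a continuous nondecreasing map $u:(0,1]\to(0,1]^2$ such that $u(1)=(1,1)$, $C^*(u(s))>0$ for all $s$, and $C^*(u(s))\to0$ as $s\to0$. One coordinate may be constant. For $t\ge0$ let $A_t=\{U\le u(s)\}$, where $s$ is chosen so that $\mathbb P[A_t]=e^{-t}$. Up to a null set, $A_t$ does not depend on this choice. Put

$$\Phi_t^i(x)=\mathbb P[U_i\le x\mid A_t],\qquad \tau=\sup\{t:A_t\text{ occurs}\}.$$

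The exit time $\tau$ is standard exponential and $A_t=\{\tau>t\}$ a.s.

**Definition 2.1** The *threshold copula* $K_t$ is the copula of $U$ given $A_t$. The *exit rank* is $Z=(\Phi^1_\tau(U_1),\Phi^2_\tau(U_2))$, and $m_t$ is the law of $Z$ given $A_t$.

For the *diagonal* path $u(s)=(s,s)$, the survival copula of $K_t$ is the upper-tail dependence copula of Di Bernardino *et al.* (2013). In that case

$$Z=\left(\frac{C^*(U_1,\rho)}{q(\rho)},\ \frac{C^*(\rho,U_2)}{q(\rho)}\right),\qquad \rho=\max(U_1,U_2).\tag{2}$$

For every path, $Z$ lies a.s. in the arc $L=\{z\in[0,1]^2:\max_i z_i=1\}$. Let $\mathcal P(L)$ be the set of probability measures on $L$. For $m\in\mathcal P(L)$ define

$$H_i(x)=m\{z_i\le x\},\qquad \mu_i(x)=\operatorname{median}\{H_i(x-),\,x,\,H_i(x)\}.\tag{3}$$

Thus $\mu_i=H_i$ except at atoms.

**Proposition 2.1** *For each $x\in[0,1]$ there is a unique Lipschitz function $t\mapsto\varphi^i_t(x)\in[0,1]$ such that*

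$$\varphi^i_0(x)=x,\qquad \partial_t\varphi^i_t(x)=\varphi^i_t(x)-\mu_i(\varphi^i_t(x))\quad\text{for a.e. }t\ge0.\tag{4}$$

*The maps $\varphi^i_t$ are nondecreasing and $e^t$-Lipschitz, they fix $0$ and $1$, and $\varphi^i_{s+t}=\varphi^i_s\circ\varphi^i_t$.*

Equation (4) is solved by separation of variables. We set

$$\boxed{K^m(x,y)=\sup_{t\ge0}\ e^{-t}\big(\varphi^1_t(x)+\varphi^2_t(y)-1\big).}\tag{5}$$

The *Clayton copulas* are $Cl_\alpha(x,y)=\max(x^{-\alpha}+y^{-\alpha}-1,0)^{-1/\alpha}$ for $-1\le\alpha<\infty$, with $Cl_0(x,y)=xy$. Let $\beta_\alpha$ have distribution function $z^{1+\alpha}$ on $(0,1]$, so that $\beta_{-1}=0$. Let $\Sigma_\alpha\subset\mathcal P(L)$ be the segment of all mixtures of the laws of $(1,\beta_\alpha)$ and $(\beta_\alpha,1)$. Our main result is the following.

**Theorem 2.1**

*(i) The limits of $K_t$ as $t\to\infty$, over all bivariate distributions with continuous marginals and all threshold paths, are exactly the functions $K^m$, $m\in\mathcal P(L)$. Each $K^m$ is a copula and has a path along which all its threshold copulas equal $K^m$. The map $m\mapsto K^m$ is continuous.*

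*(ii) $K^m=Cl_\alpha$ if and only if $m\in\Sigma_\alpha$. If $K^m$ is not a Clayton copula, then it determines $m$.*

*(iii) Fix a distribution with continuous marginals and a threshold path. If $K^m$ is not a Clayton copula, then*

$$K_t\to K^m\iff m_t\to m.$$

*For $\alpha\ge-1$,*

$$K_t\to Cl_\alpha\iff\operatorname{dist}(m_t,\Sigma_\alpha)\to0.$$

The proof is given in the Appendix. It also shows that two paths suffice to characterize the Clayton family.

**Corollary 2.1** *Suppose that a bivariate copula $K$ equals all its threshold copulas along two paths, and that for some $t$ the two events $A_t$ are not a.s. equal. Then $K$ is a Clayton copula.*

**Remark 2** The measure $m$ plays the role that the angular measure plays for maxima. It is subject to no moment constraint, and it has the same definition under asymptotic dependence and asymptotic independence. The limits for a single threshold correspond to measures carried by one closed edge of $L$.

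## 3. Thresholds with a common quantile level

In Sections 3 and 4 the path is the diagonal, and $q(s)>0$ for $s>0$. On the original scale the thresholds are $x$ and $F_2^{\leftarrow}(F_1(x))$, as in Di Bernardino *et al.* (2013).

### 3.1. The possible limits

Both thresholds now tend to their endpoints. This leads to the condition

$$H_i(x)\le x\qquad\text{for all }x\in[0,1]\text{ and all }i.\tag{6}$$

**Theorem 3.1** *A copula is the limit of the diagonal threshold copulas of some bivariate distribution if and only if it is $K^m$ with $m$ satisfying* (6)*, or $Cl_\alpha$ with $-1\le\alpha<0$.*

In the second case $m_t$ cannot converge (Lemma D in the Appendix), although $K_t$ does.

### 3.2. Necessity of regular variation

Call a copula $K$ *one-sided* if there is an index $i$ such that, for $U\sim K$ and every $s\in(0,1]$, the copula of $U$ given $U_i\le s$ is $K$. These are the copulas of Durante and Jaworski (2012) and their transposes. They include the Clayton copulas. For $m\in\mathcal P(L)$ put $v_i(t)=\min\{x:\varphi^i_t(x)=1\}$.

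**Theorem 3.2** *Suppose that $K_t\to K$ along the diagonal. Assume either that $K$ is not one-sided, or that $C$ is symmetric and $K$ is not the comonotone copula. Then $m_t$ has a limit $m$, and the following statements hold.*

*(i) For $x,y\in(0,1]$,*

$$\lim_{r\to0}\frac{C^*(q^{\leftarrow}(rx),q^{\leftarrow}(ry))}{r}=K\big(v_1(-\log x),v_2(-\log y)\big)=:G_m(x,y).\tag{7}$$

*(ii) Condition* (1) *holds if and only if $q$ is regularly varying at $0$. If the index is $\theta$, then $G(x,y)=G_m(x^\theta,y^\theta)$ on $(0,1]^2$.*

*(iii) If $q(s)/s\to\lambda>0$, then $C$ belongs to the maximum domain of attraction of the extreme value copula with stable tail dependence function $x+y-\lambda G(x,y)$.*

Thus, outside the exceptional class, convergence of the copula alone forces bivariate regular variation on the scale given by $q$. Section 6 shows that the exception cannot simply be dropped.

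## 4. Estimating the limiting dependence structure

Consider $n$ independent copies of $(X_1,X_2)$. Let $R_{ji}$ be the rank of the $j$-th observation in the $i$-th coordinate, the largest value having rank 1. Put

$$R_j=\max(R_{j1},R_{j2}),\qquad N(a,b)=\#\{l:R_{l1}\le a,\ R_{l2}\le b\}.$$

The empirical version of (2) is

$$\widehat Z_j=\left(\frac{N(R_{j1},R_j)}{N(R_j,R_j)},\ \frac{N(R_j,R_{j2})}{N(R_j,R_j)}\right)\in L.$$

For $a_n\ge2$, let $\widehat m_n$ be the empirical law of those $\widehat Z_j$ for which $N(R_j,R_j)\le a_n$.

**Theorem 4.1** *Let $a_n/n\to0$ and $r_n:=\sqrt n/a_n\to0$. For every distribution with continuous marginals and $q>0$ on $(0,1]$,*

$$\operatorname{dist}\big(\widehat m_n,m_{\log(n/a_n)}\big)=O_{\mathbb P}\big(r_n\log(1/r_n)\big).$$

*If moreover $K_t\to K$ along the diagonal, then $\|K^{\widehat m_n}-K\|_\infty\to0$ in probability.*

**Remark 3** One sequence, for instance $a_n=n^{2/3}$, works on every diagonal domain of attraction, and the estimate is itself a limit copula. We do not claim that the rate is optimal. Extrapolating probabilities on the original scale still requires a model for $q$ and for the marginals.

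## 5. Convergence results in the multivariate case

Definition 2.1, the set $L$ and the flows (4) make sense in any dimension $d\ge2$. For $m\in\mathcal P(L)$ and any copula $B$ of $m$, put

$$K^{m,B}(x)=\int_0^\infty e^{-t}B\big(\mu_1(\varphi^1_t(x_1)),\dots,\mu_d(\varphi^d_t(x_d))\big)\,dt.\tag{8}$$

Let $\mathcal M(K)$ be the set of $m$ such that $K=K^{m,B}$ for some copula $B$ of $m$. Let $m_{t,h}$ be the law of $Z$ given $t<\tau\le t+h$.

**Theorem 5.1** *Let $d\ge2$, with continuous marginals.*

*(i) The limits of threshold copulas are exactly the functions* (8).

*(ii) Let $K$ be such a limit. If $K_t\to K$, then $\operatorname{dist}(m_{t,h},\mathcal M(K))\to0$ for every $h>0$. The converse holds if no measure in $\mathcal M(K)$ has a marginal atom in $[0,1)$.*

*(iii) If $C$ is exchangeable and the path is the diagonal, then $K_t$ converges if and only if $m_t$ converges. The limit $m$ then satisfies* (6)*, and*

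$$\lim_{t\to\infty}K_t(x)=\int_0^\infty e^{-s}\,m\{z:z_i\le\varphi^i_s(x_i)\text{ for all }i\}\,ds.\tag{9}$$

## 6. Illustrations

We begin with **Archimedean copulas**. Let $C^*(x,y)=\psi(\psi^{-1}(x)+\psi^{-1}(y))$, with $\psi$ positive and continuously differentiable, and put $k=-\psi'\circ\psi^{-1}$. Since $\partial_xC^*=k(C^*)/k(x)$, formula (2) gives

$$\mathbb P[Z_i\le z\mid\tau=t]=\frac{k(ze^{-t})}{2k(e^{-t})},\qquad 0<z<1.$$

If $k$ is regularly varying at 0 with index $1+\alpha$, then $m_t$ tends to the midpoint of $\Sigma_\alpha$, so $K_t\to Cl_\alpha$. This is the condition of Charpentier and Segers (2007).

Next, take $H_1(x)=ax$ and $H_2(x)=bx$ on $[0,1)$, with $a,b\in[0,1)$ and $a+b\le1$. Then (5) gives the **Marshall–Olkin copula** $\min(x^{b/(1-a)}y,\ xy^{a/(1-b)})$.

For a **limit with an empty corner**, take $H_1(x)=H_2(x)=\min(x,1/2)$ on $[0,1)$. Then $K^m$ has density 2 on $[0,\frac12]\times[\frac12,1]$ and on $[\frac12,1]\times[0,\frac12]$. By Theorem 3.1 it is a diagonal limit, as is the countermonotone copula $Cl_{-1}$. The limits obtained from (1) by inverting the sections of $G$ are positive on $(0,1]^2$, so they include neither of these.

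Finally, we give a **limit without a maximum domain of attraction**. Let $\omega(x)=\frac12\sin\log\log(1/x)$ and, near the origin,

$$C^*(x,y)=c\left(\frac{1+\omega(x)}x+\frac{1-\omega(y)}y\right)^{-1}.$$

The functions $x/(1\pm\omega(x))$ are increasing and Lipschitz near 0. For small $c>0$ the formula therefore defines a measure on a small square with marginal densities at most 1, and this measure extends to a copula. Because $1/C^*$ is a function of $x$ plus a function of $y$, we have $K_t=Cl_1$ for large $t$. Also $q(s)=cs/2$. However, $C^*(sx,sy)/s$ has no limit when $x\ne y$.

## Appendix: proofs and auxiliary results

*Proof* [**Proposition 2.1**]:

We drop the index $i$. As a median of nondecreasing functions, $\mu$ is nondecreasing. Hence two solutions $f,g$ satisfy $|f-g|'\le|f-g|$ a.e. This gives uniqueness, the Lipschitz bound and the semigroup property. Solutions that meet stay together, which gives monotonicity.

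The sets $\{x:H(x)<x\}$ and $\{x:H(x-)>x\}$ are disjoint open subsets of $(0,1)$. Outside them $\mu(x)=x$, and the constant function solves (4). On each of their components, $y-\mu(y)$ has constant sign and is locally bounded away from zero. There we define $\varphi_t(x)$ by $\int_x^{\varphi_t(x)}dy/(y-\mu(y))=t$, and keep it constant if it reaches an endpoint. $\square$

*Proof* [**Theorem 2.1**]:

We need three lemmas, which we state in any dimension $d\ge2$.

A *scheme* is the law of a pair $(U,\tau)$ such that $U\in[0,1]^d$ has uniform marginals, $\tau$ is standard exponential, and each event $\{\tau>t\}$ is a.s. of the form $\{U\le u\}$. We identify it with $\Gamma(x,t)=\mathbb P[U\le x,\tau>t]$. The last requirement reads

$$\text{for each }t\text{ there is }u\in[0,1]^d\text{ with }\Gamma(u,0)=\Gamma(u,t)=e^{-t}.\tag{10}$$

The *base* of $\Gamma$ is the copula $K=\Gamma(\cdot,0)$. Put $\Phi^i_t(x)=\mathbb P[U_i\le x\mid\tau>t]$, which is continuous in $(t,x)$, and let $\Phi_t$ act componentwise. Let $v_i(t)=\min\{x:\Phi^i_t(x)=1\}$. Then $v(t)$ is the smallest solution $u$ of (10). It is nonincreasing, $v_i(t)\ge e^{-t}$, and

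$$\Gamma(x,t)=K(x\wedge v(t)).\tag{11}$$

Let $Z=\Phi_\tau(U)$, and call the law of $(\tau,Z)$ the *exit law*. Almost surely, for every rational $t>\tau$ some $U_i$ exceeds $v_i(t)$. Letting $t\downarrow\tau$ shows that $Z\in L$.

Every threshold path defines a scheme. Conversely, extend $\{v(t):t\ge0\}$ to a maximal totally ordered subset of $[0,1]^d$. This is a continuous monotone curve, parametrized by the mean of the coordinates. A point $u$ on it with $K(u)=e^{-t}$ is comparable with $v(t)$, so it defines the same event. The part of the curve where $K>0$ is thus, after reparametrization, a threshold path producing $\Gamma$.

The *shift* $S_t\Gamma$ is the law of $(\Phi_t(U),\tau-t)$ given $\tau>t$. Its base is $K_t$.

**Lemma A**

*(a) The schemes form a compact set, on which $(S_t)$ is a jointly continuous semigroup. The exit law is continuous in $\Gamma$. The exit law of $S_t\Gamma$ is the law of $(\tau-t,Z)$ given $\tau>t$.*

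*(b) The exit law determines the maps $\Phi_t$.*

*(c) If $d=2$, the exit law determines the scheme, and*

$$K(x)=\sup_{t\ge0}e^{-t}\big(\Phi^1_t(x_1)+\Phi^2_t(x_2)-1\big).\tag{12}$$

*Proof:* (a) Schemes are 1-Lipschitz in each of $x_1,\dots,x_d,e^{-t}$, and (10) is preserved by uniform limits. This gives compactness, and weak and uniform convergence coincide.

Given $\tau>t$, the variable $\Phi^i_t(U_i)$ is uniform and $\{\Phi^i_t(U_i)\le\Phi^i_t(x)\}=\{U_i\le x\}$ a.s. Hence $S_t\Gamma$ is a scheme, and

$$(S_t\Gamma)(\Phi_t(x),s)=e^t\,\Gamma(x,t+s).\tag{13}$$

In particular, the conditional marginals $\Phi_{t,s}$ of $S_t\Gamma$ at time $s$ satisfy $\Phi_{t,s}\circ\Phi_t=\Phi_{t+s}$. This gives the semigroup property and the exit law of $S_t\Gamma$.

The quantity $\Phi_t(x)$ is jointly continuous in $(\Gamma,t,x)$, so the exit law is continuous in $\Gamma$. Since $\Phi_t$ maps onto $[0,1]^d$ and schemes are uniformly Lipschitz, (13) gives the continuity of the shift.

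(b) For every scheme,

$$\{Z_i<\Phi^i_\tau(x)\}\subset\{U_i\le x\}\subset\{Z_i\le\Phi^i_\tau(x)\}.\tag{14}$$

Let $f(t)$ and $g(t)$ be the values of $\Phi^i_t(x)$ in two schemes with the same exit law. Then $f(0)=g(0)$. If $f(b)<g(b)$, there is $a<b$ with $f(a)=g(a)$ and $f<g$ on $(a,b]$. By (14),

$$\begin{aligned}e^{-a}f(a)-e^{-b}f(b)&\le\mathbb P[a<\tau\le b,\ Z_i\le f(\tau)]\\&\le\mathbb P[a<\tau\le b,\ Z_i<g(\tau)]\le e^{-a}g(a)-e^{-b}g(b).\end{aligned}$$

Thus $g(b)\le f(b)$, a contradiction. By symmetry $f=g$.

(c) The expression under the supremum is at most $\Gamma(x,t)\le K(x)$. It equals $\Gamma(x,t)$ when one of the $\Phi^i_t(x_i)$ is 1, and it tends to 0 as $t\to\infty$.

Let $t^*=\sup\{t:x\le v(t)\}$. If $t^*=\infty$, then $K(x)=0$ and (12) holds. Otherwise the expression equals $\Gamma(x,t)$ for $t>t^*$. As $t\downarrow t^*$ this tends to $\Gamma(x,t^*)$, which is $K(x)$ by (11) and continuity. This proves (12). Together, (b), (12) and (11) determine $\Gamma$. $\square$

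Call $\Gamma$ *stationary* if $S_t\Gamma=\Gamma$ for all $t$. We write $\mathrm{Exp}$ for the standard exponential law.

**Lemma B** *For $m\in\mathcal P(L)$ and a copula $B$ of $m$,*

$$\Gamma^{m,B}(x,t)=\int_t^\infty e^{-s}B\big(\mu_1(\varphi^1_s(x_1)),\dots,\mu_d(\varphi^d_s(x_d))\big)\,ds\tag{15}$$

*is a stationary scheme with $\Phi_t=\varphi_t$ and exit law $\mathrm{Exp}\otimes m$. Every stationary scheme has this form.*

*Proof:* Put $w_i(s,x)=\mu_i(\varphi^i_s(x))$. This is nondecreasing in $x$, and $w_i(s,1)=1$. By (4),

$$\int_t^\infty e^{-s}w_i(s,x)\,ds=e^{-t}\varphi^i_t(x).\tag{16}$$

Take independent $V\sim B$ and $\tau\sim\mathrm{Exp}$, and set $U_i=\inf\{x:w_i(\tau,x)\ge V_i\}$. The event $\{V_i\le w_i(\tau,x)\}$ has probability $x$ and lies between $\{U_i<x\}$ and $\{U_i\le x\}$. So $U_i$ is uniform and these three events are a.s. equal. Hence $(U,\tau)$ has the law (15), and $\Phi_t=\varphi_t$ by (16).

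For $x<U_i<x'$ we have $w_i(\tau,x)<V_i\le w_i(\tau,x')$. Letting $x,x'\to U_i$ gives $H_i(Z_i-)\le V_i\le H_i(Z_i)$, so

$$Z_i=H_i^{\leftarrow}(V_i)\quad\text{a.s.}\tag{17}$$

So far $B$ could have been any copula. Since it is a copula of $m$, the vector $Z$ has law $m$ and is independent of $\tau$.

On $\{\tau>t\}$ we have $U\le v(t)$ a.s. On $\{\tau\le t\}$ some $\varphi^i_\tau(U_i)$ equals 1, because $Z\in L$. Then $\varphi^i_t(U_i)=1$, so $U_i\ge v_i(t)$, and equality has probability zero. Thus (15) is a scheme. It is stationary by (13) and the semigroup property of $\varphi$.

Conversely, let $\Gamma$ be stationary. By Lemma A(a) its exit law is $\mathrm{Exp}\otimes m$ for some $m$. By Lemma A(b) and the first part, $\Phi_t=\varphi_t$. Let $B_h$ be the copula of $U$ given $\tau\le h$. By stationarity it is also the copula of $U$ given $t<\tau\le t+h$. Therefore

$$\frac{\Gamma(x,t)-\Gamma(x,t+h)}{e^{-t}-e^{-t-h}}=B_h\Big(\big(\mathbb P[U_i\le x_i\mid t<\tau\le t+h]\big)_{i\le d}\Big).$$

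Let $h\to0$ along a sequence for which $B_h$ converges uniformly to a copula $B$. For fixed $x$ and a.e. $t$, the arguments on the right tend to $w_i(t,x_i)$, by (16). Integrating in $t$ gives (15). By (17), $B$ is a copula of $m$. $\square$

Thus $\mathcal M(K)$ is the set of laws of $Z$ under stationary schemes with base $K$. Call a scheme *$K$-invariant* if all its shifts have base $K$. Such schemes form a compact set, but they need not be stationary.

**Lemma C** *The set $\mathcal M(K)$ is compact and convex.*

*(a) Under a $K$-invariant scheme, the law of $Z$ given $\tau\in I$ belongs to $\mathcal M(K)$ for every interval $I\subset[0,\infty)$ of positive length.*

*(b) If a scheme has this property for all bounded $I$, then some $K$-invariant scheme has the same exit law.*

*Proof:* Compactness follows from Lemma A(a). For the rest we concatenate short pieces of schemes, as in the chattering arguments of control theory.

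Given schemes $\Gamma,\Gamma'$ and $h>0$, take independent $(U,\tau)\sim\Gamma$ and $(U',\tau')\sim\Gamma'$. On $\{\tau>h\}$, replace $(U,\tau)$ by $(\Phi_h^{\leftarrow}(U'),h+\tau')$. The resulting law is

$$(\Gamma\star_h\Gamma')(x,t)=\Gamma(x,t\wedge h)-\Gamma(x,h)+e^{-h}\Gamma'\big(\Phi_h(x),(t-h)^+\big).\tag{18}$$

It has the required marginals. It satisfies (10) with $u=v(t)$ for $t\le h$, and with $u=\Phi_h^{\leftarrow}(v'(t-h))\le v(h)$ for $t>h$, where $v'$ belongs to $\Gamma'$. So it is a scheme, with the following properties.

- Its maps $\Phi_t$ for $t\le h$, and hence its exit law on $\{\tau\le h\}$, are those of $\Gamma$.
- Its shift by $h$ is $\Gamma'$.
- It is $K$-invariant if $\Gamma$ and $\Gamma'$ are. Indeed, by (13), formula (18) then equals $\Gamma(x,t)$ for $t\le h$.

The map $\Gamma'\mapsto\Gamma\star_h\Gamma'$ contracts the uniform distance by $e^{-h}$. Consequently, if $\sum h_n=\infty$, the infinite concatenation $\Gamma_1\star_{h_1}(\Gamma_2\star_{h_2}\cdots)$ exists as a limit of finite ones. Its shift by $h_1+\dots+h_{n-1}$ is the concatenation starting with $\Gamma_n$. It is $K$-invariant if all the $\Gamma_n$ are.

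*Claim.* Let $\Gamma_n$ be $K$-invariant, let $h_n\to0$, and suppose that the law of $Z$ given $\tau\le h_n$ under $\Gamma_n$ tends to $m$. Then $m\in\mathcal M(K)$.

To see this, let $\widetilde\Gamma_n=\Gamma_n\star_{h_n}(\Gamma_n\star_{h_n}\cdots)$. It has base $K$, it is fixed by $S_{h_n}$, and its law of $Z$ is the conditional law in the claim. Along a subsequence $\widetilde\Gamma_n\to\widetilde\Gamma$. For every $t$,

$$S_t\widetilde\Gamma=\lim_n S_{h_n\lfloor t/h_n\rfloor}\widetilde\Gamma_n=\widetilde\Gamma.$$

So $\widetilde\Gamma$ is stationary, with base $K$ and $Z\sim m$. The claim follows.

For convexity, take stationary $\Gamma,\Gamma'$ with base $K$ and $0<p<1$, and apply the claim to $\Gamma\star_{ph_n}\Gamma'$.

For (a), Lebesgue's differentiation theorem shows that, for a.e. $s$, the law of $Z$ given $s<\tau\le s+h$ tends to the law of $Z$ given $\tau=s$. By the claim applied to $S_s\Gamma$, this limit belongs to $\mathcal M(K)$. Mixtures of these laws remain in the compact convex set $\mathcal M(K)$.

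For (b), fix $h>0$. For each $j\ge0$ choose a stationary scheme with base $K$ whose law of $Z$ is the given conditional law on $(jh,(j+1)h]$. Concatenate them with durations $h$. The result is $K$-invariant, and its exit law agrees with the given one on all sets $(jh,(j+1)h]\times E$. Any limit point as $h\to0$ has the required properties. $\square$

We now prove the theorem. For a given scheme $\Gamma$, let $\Omega$ be the set of limit points of $S_t\Gamma$ as $t\to\infty$. It is nonempty and stable under shifts. Hence $K_t\to K$ if and only if every element of $\Omega$ is $K$-invariant.

*Part (i).* If $K_t\to K$, then $\mathcal M(K)$ is nonempty by Lemma C(a), so $K$ is the base of a stationary scheme. Conversely, the base of a stationary scheme equals all its threshold copulas along a path. By Lemma B, the limits in any dimension are therefore exactly the copulas (8).

For $d=2$, Lemma A(c) shows that $\Gamma^{m,B}=:\Gamma^m$ does not depend on $B$ and has base (5). Thus $\mathcal M(K)=\{m:K^m=K\}$. If $m^{(n)}\to m$, every limit point of $\Gamma^{m^{(n)}}$ has exit law $\mathrm{Exp}\otimes m$ and so equals $\Gamma^m$. This proves continuity.

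*Part (ii).* Let $K=K^m$, and write $K_x,K_y$ for its partial derivatives.

*Step 1: a differential identity.* For $x,y<1$ and small $t$, (11) and (13) give $K(\varphi^1_t(x),\varphi^2_t(y))=e^tK(x,y)$. The Lipschitz function $K$ is differentiable a.e., and each $H_i$ has countably many discontinuities. Differentiating at $t=0$ gives

$$(x-H_1(x))K_x+(y-H_2(y))K_y=K\quad\text{a.e.}\tag{19}$$

*Step 2: boundary values.* By Helly's theorem there is a sequence $\varepsilon\to0$ along which the distribution functions

$$\frac{x-K(x,1-\varepsilon)}\varepsilon\qquad\text{and}\qquad\frac{y-K(1-\varepsilon,y)}\varepsilon$$

converge a.e. to nondecreasing right-continuous functions $k_1,k_2:[0,1)\to[0,1]$. We choose this sequence in terms of $K$ only.

Average (19) over $y\in(1-\varepsilon,1)$. The average of $K_x$ tends to 1 in $L^1(dx)$, because $0\le K_x\le1$ and $\int_0^1K_x\,dx=y$. Put $p_i=1-H_i(1-)$. In the limit we obtain $x-H_1(x)+p_2k_1(x)=x$ a.e. With the symmetric identity and right continuity,

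$$H_1=p_2k_1,\qquad H_2=p_1k_2\qquad\text{on }[0,1).\tag{20}$$

A measure on $L$ is determined by $H_1,H_2$. So, given $K$, the pair $(p_1,p_2)$ determines $m$. By (20) this pair solves

$$p_1+k_1(1-)\,p_2=1,\qquad k_2(1-)\,p_1+p_2=1.$$

Suppose now that $\mathcal M(K)$ has two elements. Then this system is singular, so $k_1(1-)=k_2(1-)=1$ and $p_2=1-p_1$. Inserting (20) into (19) for two distinct values of $p_1$ gives

$$k_1(x)K_x=k_2(y)K_y=xK_x+yK_y-K\quad\text{a.e.}\tag{21}$$

*Step 3: solving* (21). Let $c_i=\inf\{x:k_i(x)>0\}<1$. On $(0,c_1)\times(c_2,1)$ we have $K_y=0$ a.e., so $K(c_1,c_2)=c_1$. This also holds trivially if $c_1=0$. By symmetry $c_1=c_2=:c$, and $K(c,c)=c$.

The function $\gamma_i(x)=\int_x^1dy/k_i(y)$ is a decreasing, locally bi-Lipschitz bijection from $(c,1]$ onto some interval $[0,\ell_i)$. In the coordinates $s_1=\gamma_1(x)$ and $s_2=\gamma_2(y)$, the two partial derivatives of $K$ agree a.e. Hence

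$$K(x,y)=\psi(s_1+s_2)\quad\text{on }(c,1]^2,$$

with $\psi$ continuous and nonincreasing.

The uniform marginals give $\psi=\gamma_i^{-1}$ on $[0,\ell_i)$. If $\ell_1<\ell_2$, we would have both $\psi(\ell_1)=c$ and $\psi(\ell_1)>c$, and likewise with the indices exchanged. So $\ell_1=\ell_2=:\ell$ and $k_1=k_2=:k$ on $(c,1)$. Moreover $\psi'=-k\circ\psi$ a.e. on $(0,\ell)$.

Where $s_1+s_2<\ell$, we thus have $K_x=k(K)/k(x)$ and $K_y=k(K)/k(y)$ a.e. Put $r(s)=\psi(s)/k(\psi(s))-1$. Dividing (21) by $k(K)$ gives

$$r(s_1+s_2)=r(s_1)+r(s_2)$$

for a.e. $s_1,s_2>0$ with $s_1+s_2<\ell$. Since $r$ is left-continuous, this holds for all such pairs, and $r(s)=\alpha s$ for some real $\alpha$. Solving $\psi'=-\psi/(1+\alpha s)$ with $\psi(0)=1$ yields

$$\psi(s)=(1+\alpha s)^{-1/\alpha}\ \text{ on }[0,\ell),\qquad k(x)=x^{1+\alpha}\ \text{ on }(c,1),$$

with $\psi(s)=e^{-s}$ if $\alpha=0$. As $k\le1$, we have $\alpha\ge-1$.

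If $c>0$, then $\ell<\infty$. On the nonempty open set where $s_1+s_2>\ell$ we would have $c=K(c,c)\le K\le\psi(\ell)=c$. A positive constant does not satisfy (19), so $c=0$. Therefore $K=Cl_\alpha$, and (20) with $p_1+p_2=1$ gives $\mathcal M(K)\subset\Sigma_\alpha$.

*Step 4: the Clayton segment.* Direct substitution gives $Cl_\alpha(sx,y)/s=Cl_\alpha(x,Cl_\alpha(s,y)/s)$. So $U\sim Cl_\alpha$ and $\tau=-\log U_1$ form a stationary scheme. For this scheme $p_1=1$, and (20) gives $H_2(y)=k_2(y)=y^{1+\alpha}$. Thus one endpoint of $\Sigma_\alpha$ belongs to $\mathcal M(Cl_\alpha)$, and by symmetry so does the other. Convexity and Step 3 give $\mathcal M(Cl_\alpha)=\Sigma_\alpha$.

*Part (iii).* Let $K$ be a limit copula. By (ii), we must show that $K_t\to K$ if and only if $\operatorname{dist}(m_t,\mathcal M(K))\to0$. Necessity follows from Lemma C(a), applied to the elements of $\Omega$.

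Conversely, assume that the distance tends to 0, and take $\Gamma'\in\Omega$. Under $\Gamma'$, the law of $Z$ given $\tau>s$ lies in $\mathcal M(K)$ for every $s$. The law of $Z$ given $a<\tau\le b$ is an affine combination of two such laws.

By (ii), $\mathcal M(K)$ is a point or a segment with mutually singular endpoints. In either case it contains every probability measure in its affine hull. Lemma C(b) therefore gives a $K$-invariant scheme with the exit law of $\Gamma'$. By Lemma A(c) this scheme is $\Gamma'$. Hence $K_t\to K$. $\square$

*Proof* [**Corollary 2.1**]:

If $K$ is not Clayton, then $\mathcal M(K)=\{m\}$. By Lemma C(a), both paths have exit law $\mathrm{Exp}\otimes m$. By Lemma A(b) they have the same $v(t)$, hence the same events $A_t$. $\square$

*Proof* [**Theorem 3.1**]:

We first prove a lemma, valid in any dimension.

**Lemma D** *If $m_t\to m$, then every element of $\Omega$ has exit law $\mathrm{Exp}\otimes m$. If moreover the path is the diagonal, then $m$ satisfies* (6).

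*Proof:* The first statement follows from Lemma A(a). By Lemmas A(b) and B, it implies $\Phi^i_{t,1}\to\varphi^i_1$ as $t\to\infty$.

Suppose that $H_i(x)>x$, and take $c\in(x,H_i(x))$. Then $H_i(c-)>c$, so $\varphi^i_1(c)<c$. Hence $\Phi^i_{t,1}(c)\le c$ for all $t\ge t_0$, say. Choose $y>0$ with $\Phi^i_{t_0}(y)=c$. By induction $\Phi^i_{t_0+n}(y)\le c<1$ for all $n$. This is impossible, because the $i$-th threshold eventually falls below $y$. $\square$

Necessity follows from Lemma D and Theorem 2.1(iii), since the measures in $\Sigma_\alpha$ satisfy (6) for $\alpha\ge0$.

For sufficiency, let $K$ be one of the listed copulas, and let $i_n$ alternate between 1 and 2. For $n\ge2$ define $m^{(n)}$ as follows.

- If $K=K^m$ and (6) holds, let $m^{(n)}=(1-\frac1n)m+\frac1n\delta_{(1,1)}$.
- If $K=Cl_\alpha$ with $\alpha<0$, let $m^{(n)}$ be the law under which coordinate $i_n$ is 1 and the other is $\max(\beta_\alpha,1/n)$.

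In both cases $\operatorname{dist}(m^{(n)},\mathcal M(K))\to0$. Both flows of $m^{(n)}$ have nonnegative velocity near 0, so they keep positive points positive. The flow in coordinate $i_n$ has velocity at least $x/n$ at every $x<1$, so it carries each positive point to 1 in finite time.

Concatenate the schemes $\Gamma^{m^{(n)}}$ with durations $h_n\ge1$. The resulting maps $\Phi_t$ are compositions of these flows. We can therefore choose $h_n$ inductively so that $\Phi^{i_n}_t(1/n)=1$ at the end of the $n$-th period. Then $v(t)\to(0,0)$. For large $t$, $m_t$ is a mixture of measures $m^{(n)}$ with large $n$. By convexity of $\mathcal M(K)$ and Theorem 2.1(iii), $K_t\to K$.

It remains to straighten the path. Parametrize a maximal monotone curve $u$ through the points $v(t)$ by $s=(u_1+u_2)/2$, so that each $u_i$ is 2-Lipschitz. Since $v(t)\to(0,0)$, we have $\mathbb P[U\le u(s)]>0$ for all $s>0$.

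Put $U_i'=u_i^{\leftarrow}(U_i)$. This is a strictly increasing function of $U_i$, it has density at most 2, and $\{U_i'\le s\}=\{U_i\le u_i(s)\}$. One quarter of the law of $U'/2$ is a measure on $[0,\frac12]^2$ with marginal densities $f_i\le1$. Complete it with the densities

$$2(1-f_1(x))\text{ on }[0,\tfrac12]\times(\tfrac12,1],\qquad 2(1-f_2(y))\text{ on }(\tfrac12,1]\times[0,\tfrac12],\qquad 1\text{ on }(\tfrac12,1]^2.$$

The result is a copula $C^*$ whose diagonal threshold copulas converge to $K$. $\square$

*Proof* [**Theorem 3.2**]:

We first show that $m_t\to m$ for some $m$ with

$$m\{z_1<1\}>0\quad\text{and}\quad m\{z_2<1\}>0.\tag{22}$$

If $K$ is not one-sided, it is not Clayton, so $m_t\to m$. If $m\{z_i<1\}=0$, then $v_i(t)=e^{-t}$. Under $\Gamma^m$ we would then have $\{\tau>t\}=\{U_i\le e^{-t}\}$ a.s., and $K$ would be one-sided.

If $C$ is symmetric, so is $m_t$. Each $\Sigma_\alpha$ has only one symmetric element, so in all cases $m_t$ converges to a symmetric $m$. Then (22) can fail only for $m=\delta_{(1,1)}$, which gives the comonotone copula.

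By Lemmas D and A(c), $S_t\Gamma\to\Gamma^m$. We claim that, under $\Gamma^m$, the only point $w$ with $\{U\le w\}=\{\tau>r\}$ a.s. is $v(r)$.

We know that $w\ge v(r)$. Suppose that $w_1>v_1(r)$, which forces $r>0$. The trajectory from $v_1(r)$ reaches 1 by time $r$ and passes through $w_1$ at a positive time. Hence $v_1(r-\varepsilon)\le w_1$ for small $\varepsilon>0$. By (22), the event

$$\{r-\varepsilon<\tau<r,\ Z_2<e^{-\varepsilon}\}$$

has positive probability for small $\varepsilon$. On it, $U_1\le w_1$ a.s. Also $\varphi^2_r(U_2)\le e^\varepsilon Z_2<1$, so $U_2<v_2(r)\le w_2$. Thus $U\le w$ and $\tau<r$, a contradiction. The second coordinate is treated in the same way.

Now let $s\to0$ and $s'\le s$, with $r':=\log(q(s)/q(s'))\to r<\infty$. Put $t=-\log q(s)$. By (13), the point $\Phi_t(s',s')$ solves (10) for $S_t\Gamma$ at time $r'$. Its limit points solve (10) for $\Gamma^m$ at time $r$, so it converges to $v(r)$.

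Consequently, if $s_i\le s$ and $q(s_i)/q(s)\to x_i\in(0,1]$, then

$$\frac{C^*(s_1,s_2)}{q(s)}=K_t\big(\Phi^1_t(s_1),\Phi^2_t(s_2)\big)\longrightarrow G_m(x_1,x_2).$$

Since $q\circ q^{\leftarrow}$ is the identity, this gives (i).

If $q$ is regularly varying with index $\theta$, take $s_1=sx$ and $s_2=sy$. This gives (1) on $(0,1]^2$, with $G(x,y)=G_m(x^\theta,y^\theta)\ge\min(x,y)^\theta$. Rescaling $s$ by $\max(x,y)$ extends it to all $x,y>0$. Conversely, (1) with $x=y$ implies that $q$ is regularly varying. This proves (ii).

Under the assumption of (iii), part (ii) gives

$$\frac{1-C(1-sx,1-sy)}s=x+y-\frac{C^*(sx,sy)}s\longrightarrow x+y-\lambda G(x,y),$$

which is the maximum domain of attraction condition. $\square$

*Proof* [**Theorem 4.1**]:

Let $(U_{j1},U_{j2})$ be the transformed observations, with maxima $\rho_j$ and exit ranks $Z_j$. The variables $Q_j=q(\rho_j)$ are independent and uniform. Let $D$ be the uniform distance between $C^*$ and the empirical distribution function of the transformed observations. By the multivariate Kolmogorov–Smirnov bound (Kiefer, 1961), $D=O_{\mathbb P}(n^{-1/2})$.

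We have $|R_{ji}/n-U_{ji}|\le D$ and $|N(a,b)/n-C^*(a/n,b/n)|\le3D$. So the numerators and the denominator of $\widehat Z_j$, divided by $n$, are within $5D$ of those in (2). Since the ratios lie in $[0,1]$,

$$\|\widehat Z_j-Z_j\|_\infty\le\min(1,10D/Q_j).$$

Let $J=\{j:N(R_j,R_j)\le a_n\}$ and $J'=\{j:Q_j\le a_n/n\}$. Then $|J'|/a_n\to1$ in probability. Fix $M>0$. On $\{D\le M/\sqrt n\}$ we have two bounds.

- The set $J\triangle J'$ is contained in $\{j:|Q_j-a_n/n|\le5M/\sqrt n\}$, whose expected size is at most $10M\sqrt n$.
- The sum $\sum_{j\in J'}\|\widehat Z_j-Z_j\|_\infty$ is bounded by a variable with mean

$$n\int_0^{a_n/n}\min\Big(1,\frac{10M}{\sqrt n\,y}\Big)dy=O\big(\sqrt n\log(1/r_n)\big).$$

Hence $\widehat m_n$ is within $O_{\mathbb P}(r_n\log(1/r_n))$ of the empirical law of $(Z_j)_{j\in J'}$.

Given $J'$, these variables are independent with law $m_{\log(n/a_n)}$. Parametrize $L$ by arc length and integrate the difference of the distribution functions. This bounds the remaining error by $O_{\mathbb P}(a_n^{-1/2})=O_{\mathbb P}(r_n)$ and proves the first statement.

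If $K_t\to K$, Theorem 2.1(iii) now gives $\operatorname{dist}(\widehat m_n,\mathcal M(K))\to0$ in probability. The second statement follows from the uniform continuity of $m\mapsto K^m$ on the compact set $\mathcal P(L)$. $\square$

*Proof* [**Theorem 5.1**]:

Part (i) was obtained in the proof of Theorem 2.1(i). Necessity in (ii) follows from Lemma C(a), applied to the elements of $\Omega$.

Say that an exit law *has no ties* if $\mathbb P[Z_i\le\Phi^i_\tau(x)]=x$ for all $i$ and $x$. By Lemma A(b), this is a property of the exit law alone. In that case the second inclusion in (14) is an a.s. equality, so

$$\Gamma(x,t)=\mathbb P[Z\le\Phi_\tau(x),\ \tau>t].\tag{23}$$

An exit law with no ties therefore determines its scheme.

For the converse in (ii), take $\Gamma'\in\Omega$. It satisfies the assumption of Lemma C(b). By differentiation, the law of $Z$ given $\tau=s$ belongs to $\mathcal M(K)$ for a.e. $s$. The absence of atoms gives $\mathbb P[Z_i=\Phi^i_\tau(x)<1]=0$.

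On $\{\Phi^i_\tau(x)=1\}$, the time $\tau$ is at least the first $t$ with $\Phi^i_t(x)=1$, so $U_i\le x$ a.s. By (14), the exit law has no ties. Lemma C(b) then shows that $\Gamma'$ is $K$-invariant, and $K_t\to K$.

For (iii), suppose first that $m_t\to m$. Lemma D gives (6), so $\mu_i=H_i$. By (16), $\mathrm{Exp}\otimes m$ has no ties. Thus $\Omega$ consists of one scheme, and (23) gives (9).

Conversely, suppose that $K_t\to K$. Every limit point of $m_t$ is an exchangeable element of $\mathcal M(K)$. A corresponding stationary scheme with base $K$ has $v_1=\dots=v_d$. So $\{\tau>t\}$ is the event of the form $\{\max_iU_i\le s\}$ that has probability $e^{-t}$ under $K$. This scheme, and hence its law of $Z$, is determined by $K$. Therefore $m_t$ has a single limit point. $\square$
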